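# In-sample forecasting: divergence of the redistribution algorithm and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mammen, Nielsen and Park (2018) fit a truncated multiplicative density by a deterministic iteration that takes two marginal density estimates as input and redistributes mass to the unobserved region. We study its limits. For any support, and any input densities whose product gives the support positive mass, the iteration converges to a non-degenerate solution of its estimating equation if one exists. Otherwise the forecast of the unobserved total tends to infinity.

On the run-off triangle we find the order of the fitted total after $k$ steps, for all bounded inputs that satisfy an overlap condition. For uniform components and exact histograms with $m\ge2$ bins it is $k^{1/m}$.

Early stopping does not restore the one-dimensional rate on the triangle. Take positive, twice continuously differentiable components and local linear inputs, made into densities, with any common deterministic bandwidth tending to zero. Then the mean integrated squared error is at least of order $n^{-1/2}$, even if an oracle chooses $k$. This order is attained in probability. A weighted input gives $(\log n/n)^{4/5}$ in probability, but needs of the order of $(n/\log n)^{4/5}$ steps.

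## 1. Introduction

In-sample forecasting, in the sense of Mammen et al. (2015) and Lee et al. (2015), uses the structure of a model to carry an estimate from an observed region to an unobserved one. In the continuous chain-ladder model, a starting time $X$ and a delay $Y$ are independent with densities $f_1$ and $f_2$ on $[0,1]$. A pair is recorded only if it falls in a known set $I$. In claims reserving $I$ is the run-off triangle $\{x+y\le1\}$. In mortality studies with a limited observation period it is a parallelogram.

Lee et al. (2018) proposed to fit this model with one-dimensional tools alone. One estimates the two observed marginal densities by a standard method, fills the unobserved region according to the current fit, recomputes the marginals and repeats. They gave a simulation version and a deterministic version. Their theory concerns the fixed points of the deterministic version, for which it asserts the one-dimensional rate $n^{-2/5}$. It does not address whether the iteration converges.

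We study the deterministic version and obtain three results. First, on an arbitrary support the algorithm either converges to a non-degenerate fixed point or sends its forecast to infinity. Divergence occurs on both the triangle and the parallelogram if the inputs are bounded and the estimated density of $X$ stays away from zero near the latest cohort.

Second, on the triangle we find the speed of divergence. For bounded inputs that satisfy an overlap condition and are Lipschitz near the endpoints, the fitted total grows like a power of the number of steps. The exponent is an explicit function of the four endpoint values of the inputs.

Third, tuning cannot remove the difficulty. Consider positive $C^2$ components on the triangle, and the local linear inputs of Lee et al. (2018), truncated at zero and normalised. No common deterministic bandwidth tending to zero and no stopping rule gives a mean integrated squared error of smaller order than $n^{-1/2}$. The one-dimensional order is $n^{-4/5}$. The bound holds at every such pair of components, and its order is attained in probability. A change of the input recovers $n^{-4/5}$ up to a logarithmic factor.

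Section 2 discusses earlier work and Section 3 gives an example. Section 4 defines the algorithm and explains why the theory of Lee et al. (2018) fails on the triangle. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

## 2. Redistribution and its convergence theory

Redistribution of mass goes back to Efron (1967) for censored data and to Turnbull (1976) for truncated data. The iteration studied here is an EM algorithm in the sense of Dempster et al. (1977). Our basic inequality (A.2) is of the type introduced by Csiszár and Tusnády (1984). It also reflects the view of EM as mirror descent in Kunstner et al. (2021) and Aubin-Frankowski et al. (2022). Such inequalities control the likelihood, but the likelihood can converge while the forecast diverges. The additional step here is to show that the iterates track a moving family of trimmed solutions.

The fixed point equation asks for a product density on $I$ with given marginals. The classical algorithm for this is iterative proportional fitting; see Rüschendorf (1995), and Baradat and Ventre (2024) for finite problems without a solution. The backfitting algorithm of Lee et al. (2015) is of that type. Their theory removes fixed neighbourhoods of the corners of $I$, and it is not affected by our results.

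On the triangle the equation has a formal solution, the product-limit formula of Lynden-Bell (1971); see also Woodroofe (1985) and, for its use in forecasting, Hiabu et al. (2016). With smoothed marginals this solution need not be integrable. That failure differs from the combinatorial non-existence of the unsmoothed estimator studied by Xiao and Hudgens (2019).

Early stopping of EM is a familiar regulariser for linear inverse problems; see Resmerita et al. (2007). We know of no earlier convergence criterion, divergence rate or risk lower bound for the present iteration on a continuous support.

## 3. An illustrative example

Let $f_1$ and $f_2$ be uniform and let $I$ be the triangle. Half of the mass is unobserved, so with $n$ observed claims the correct forecast is $n$. Both observed marginal densities equal $2(1-x)$.

Remove all sampling error, and give the algorithm the exact histogram of $2(1-x)$ on $m\ge2$ equal bins. The first bin has height $2-1/m$ and the last has height $1/m$. The function $B$ of Section 5 is then the piecewise linear interpolant of $2t(1-t)$, so Theorem 5.2 applies, with $\gamma=1/(m-1)$. The forecast after $k$ steps satisfies
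$$N_k\asymp n\,k^{1/m}\qquad(k\to\infty).$$
Both fitted densities tend to zero at every point of $[0,1)$. For histograms computed from data, with $m$ fixed, the same holds with probability tending to one, with a random exponent that converges in probability to $1/m$.

The cause is the last bin. It assigns a fixed positive density to cohorts that have had almost no time to produce a claim. The algorithm can explain this only by making those cohorts larger at every step.

## 4. The algorithm and its estimating equation

Let $I\subset[0,1]^2$ be measurable, with complement $\tilde I$ and sections $I_1(y)=\{x:(x,y)\in I\}$ and $I_2(x)=\{y:(x,y)\in I\}$. We observe $n$ independent pairs with density $f_1(x)f_2(y)1_I(x,y)/A$, where $A=\int_If_1f_2$. Denote its marginals by $g_1$ and $g_2$.

An *input* is a pair of probability densities $\hat g_1,\hat g_2$ on $[0,1]$ with $\int_I\hat g_1\hat g_2>0$. Starting from $\hat f_j^{[0]}=\hat g_j$, put $A_k=\int_I\hat f_1^{[k]}\hat f_2^{[k]}$ and
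$$
\begin{aligned}
\hat f_1^{[k+1]}(x)&=A_k\,\hat g_1(x)+\hat f_1^{[k]}(x)\Big(1-\int_{I_2(x)}\hat f_2^{[k]}\Big),\\
\hat f_2^{[k+1]}(y)&=A_k\,\hat g_2(y)+\hat f_2^{[k]}(y)\Big(1-\int_{I_1(y)}\hat f_1^{[k]}\Big).
\end{aligned}\tag{4.1}
$$
This is iteration (4.5) of Lee et al. (2018), with a misprinted $\tilde I$ corrected in accordance with their (4.4) and (4.7). The iterates are densities. The forecast of the unobserved total is $N_k=n(1/A_k-1)$.

A fixed point satisfies, almost everywhere,
$$
\hat f_1(x)\int_{I_2(x)}\hat f_2=\hat A\,\hat g_1(x),\qquad
\hat f_2(y)\int_{I_1(y)}\hat f_1=\hat A\,\hat g_2(y),\tag{4.2}
$$
where $\hat A=\int_I\hat f_1\hat f_2$. Every pair of densities with $\hat A=0$ is a solution. We call a pair of densities that solves (4.2) *proper* if $\hat A>0$.

For the statistical results we need specific inputs. Let $K_h=K(\cdot/h)/h$ for a kernel $K$, let $\mathbf z_x(v)=(1,(v-x)/h)^\top$, and let $\pi$ be a weight function. Define
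$$
\tilde g_1(x)=\pi(x)\,(1,0)\Big[\int_0^1\mathbf z_x(v)\mathbf z_x(v)^\top K_h(v-x)\pi(v)\,dv\Big]^{-1}\frac1n\sum_{i=1}^n\mathbf z_x(X_i)K_h(X_i-x),\tag{4.3}
$$
and define $\tilde g_2$ likewise from the $Y_i$. Put $\hat g_j=\tilde g_j^+/\int\tilde g_j^+$, with any convention if this fails to be an input.

With $\pi\equiv1$, (4.3) is the estimator of Lee et al. (2018), and we call $\hat g$ the *local linear input*. With $\pi(v)=1-v$ we call it the *weighted input*. The weight acts like exposure in local linear hazard estimation (Nielsen and Tanggaard, 2001).

On the triangle the first integral in (4.2) vanishes at $x=1$. A continuous proper solution for a continuous input therefore requires $\hat g_1(1)=0$, and the same is true for a signed input. For $\pi\equiv1$ and $h\asymp n^{-1/5}$, however, $\tilde g_1(1)\ne0$ with probability tending to one. The estimator in Theorems 5.2 and 5.3 of Lee et al. (2018) then does not exist as a proper solution. Correspondingly, the operator in their Theorem 5.1 is not onto for the triangle, because every function in its range vanishes at $1$. We therefore study the iterates themselves.

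## 5. Asymptotic theory

The first theorem needs no condition on the shape of $I$ and no regularity of the input.

**Theorem 5.1.** *Let $I$ be measurable and let $(\hat g_1,\hat g_2)$ be any input.*

1. *If (4.2) has a proper solution, then the iterates converge in $L^1$ to a proper solution, and $N_k$ has a finite limit.*
2. *Otherwise $N_k\to\infty$.*

*The second case occurs if $I$ is the triangle or a parallelogram $\{(x,y)\in[0,1]^2:1\le ax+y\le a\}$ with $a>1$, the density $\hat g_2$ is bounded, and $\hat g_1$ is bounded away from zero near $1$.*

From now on $I$ is the triangle. Put
$$B(t)=\int_0^{1-t}\hat g_1+\int_0^t\hat g_2-1 .$$
This is the mass of $[0,1-t]\times[0,t]$ under any distribution on $I$ with marginals $\hat g_j$. We use the following conditions.

(A1) $B(t)\ge c_0\min(t,1-t)$ on $[0,1]$, for some $c_0>0$.

(A2) $\hat g_j(x)\le M(\varepsilon+1-x)$ on $[0,1]$ for $j=1,2$, for some $M$ and some $\varepsilon\in[0,1]$.

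Every bounded input satisfies (A2) with $\varepsilon=1$. If the $f_j$ are bounded away from zero, the true marginals satisfy the overlap condition (A1). So does every input sufficiently close to them in supremum norm, since the change in $B(t)$ is at most $2\min(t,1-t)\max_j\|\hat g_j-g_j\|_\infty$.

For $0<\omega\le1/2$ define
$$R(\omega)=\exp\int_\omega^{1/2}\Big(\frac{\hat g_1(1-t)}{B(t)}+\frac{\hat g_2(1-t)}{B(1-t)}\Big)dt .$$
Up to a constant factor, this is the mass of the product-limit solution on $[0,1-\omega]^2$. For $k\ge1$ let $\omega_k$ be the unique solution of $R(\omega)=2k\omega$.

**Theorem 5.2.** *Under (A1) and (A2),*
$$1/A_k\asymp R(\omega_k),\qquad k\ge1,\tag{5.1}$$
*with constants depending only on $c_0$ and $M$. If, in addition, both $\hat g_j$ are Lipschitz near $0$ and near $1$, then*
$$
1+\frac{N_k}{n}\asymp k^{\gamma/(1+\gamma)},\qquad
\gamma=\frac{\hat g_1(1)}{\hat g_2(0)-\hat g_1(1)}+\frac{\hat g_2(1)}{\hat g_1(0)-\hat g_2(1)},\tag{5.2}
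$$
*with constants depending on the input. In that case $\hat g_j(1)>0$ implies $\hat f_j^{[k]}(x)\to0$ for every $x<1$.*

We next let $n\to\infty$, under two more conditions.

(A3) The densities $f_j$ are positive and twice continuously differentiable on $[0,1]$.

(A4) $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$. The bandwidth $h=h_n$ is deterministic and tends to zero.

Write $\mathrm{ISE}_k=\sum_j\|\hat f_j^{[k]}-f_j\|_2^2$.

**Theorem 5.3.** *Assume (A3) and (A4), and use the local linear input.*

1. *For every bandwidth sequence,*
$$\liminf_{n\to\infty}\ \frac{E\big[\inf_{k\ge0}\mathrm{ISE}_k\big]}{n^{-1/2}+h^2\max_j|g_j''(1)|}>0 .$$
2. *If $h\asymp n^{-1/4}$ and $k\asymp n^{1/2}$, then $\mathrm{ISE}_k=O_p(n^{-1/2})$.*

The infimum is inside the expectation, so the lower bound covers stopping rules that know $f_1$ and $f_2$. For the usual bandwidth $h\asymp n^{-1/5}$ it is of order $n^{-2/5}$ unless both $g_j''(1)$ vanish. This is the square root of the one-dimensional order for squared error.

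The last theorem shows that the loss can be avoided by telling the smoother about the corners.

**Theorem 5.4.** *Assume (A3) and (A4), and use the weighted input with $h\asymp(\log n/n)^{1/5}$. There are constants $c,C>0$ and random variables $\Delta^*=O_p((\log n/n)^{4/5})$ such that, with probability tending to one, the iterates converge to a proper solution and*
$$c/k\le \mathrm{ISE}_k\le C(1/k+\Delta^*)\qquad\text{for all }k\ge1 .$$

## 6. Concluding remarks

Uniformly accurate marginal estimates are not enough for redistribution on the triangle. An arbitrarily small positive value at a corner makes the forecast diverge. The exponent in (5.2) is then small, so the drift may pass a numerical convergence check. With the weighted input the drift disappears, but the integrated squared error still decreases only like $1/k$.

Two questions remain open. We have not determined the speed of divergence on the parallelogram. Our results also do not cover the simulation version of Lee et al. (2018), which smooths the completed data again at every step.

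## Appendix

Write $q=(q_1,q_2)$ for the input and $w_k=(u_k,v_k)$ for the iterates. Put
$$\tau_k=\sum_{j<k}A_j,\qquad Tv(x)=\int_{I_2(x)}v,\qquad T^*u(y)=\int_{I_1(y)}u .$$
Let $H(u|a)=\int u\log(u/a)$. For pairs of densities $w=(u,v)$ and $z=(a,b)$ put
$$D(w|z)=H(u|a)+H(v|b),\qquad A(z)=\int_Iab,\qquad p_z=\frac{ab\,1_I}{A(z)},\qquad p_k=p_{w_k}.$$
Thus $z$ is a proper solution exactly when $A(z)>0$ and $p_z$ has marginals $q$.

Call $z$ *admissible* if $D(q|z)<\infty$. Then $A(z)>0$, and we define the log-likelihood
$$\ell(z)=\int q_1\log\frac a{q_1}+\int q_2\log\frac b{q_2}-\log\int_Iab=-D(q|z)-\log A(z).$$
The first expression is unchanged when $a$ or $b$ is multiplied by a positive constant. Statements about the first component have counterparts for the second, which we use without comment.

### A.1. Proof of Theorem 5.1

**Lemma A.1.** *For all $k$ we have $A_k>0$ and*
$$A_kq_1/3\le u_k\le q_1\min\{1+\tau_k,\ 3/Tq_2\}.\tag{A.1}$$
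*For admissible $z$,*
$$D(w_{k+1}|z)\le D(w_k|z)+A_k\big[\ell(w_{k+1})-\ell(z)-H(p_k|p_z)\big].\tag{A.2}$$
*Moreover $\ell(w_k)$ is nondecreasing, and for $k\ge1$,*
$$\ell(z)-\ell(w_k)\le D(q|z)/\tau_k.\tag{A.3}$$

*Proof.* We have $u_k=q_1\phi_k$ and $v_k=q_2\psi_k$, where $\phi_0=1$ and $\phi_{k+1}=A_k+\phi_k(1-Tv_k)$. Hence $A_k\le\phi_{k+1}\le\phi_k+A_k$. This gives $\phi_k\le1+\tau_k$ and $A_k^2A_0\le A_{k+1}\le3A_k$, and so $\phi_k\ge A_k/3$. Consequently $Tv_k\ge A_kTq_2/3$, and $\phi_k\le3/Tq_2$ follows by induction.

Put $\alpha=\log(u_{k+1}/a)$ and $\beta=\log(v_{k+1}/b)$. They are integrable with respect to $q_1$ and $q_2$ by (A.1). By (4.1),
$$D(w_{k+1}|z)=A_k\Big(\int\alpha q_1+\int\beta q_2\Big)+\int_{\tilde I}(\alpha+\beta)u_kv_k .$$
The expression in the first parentheses equals $\ell(w_{k+1})-\ell(z)+\log(A_{k+1}/A(z))$. The last integral is the sum of
$$\int_{\tilde I}u_kv_k\log\frac{u_{k+1}v_{k+1}}{u_kv_k}\le A_k-A_{k+1}\le A_k\log\frac{A_k}{A_{k+1}}$$
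and
$$\int_{\tilde I}u_kv_k\log\frac{u_kv_k}{ab}=D(w_k|z)-A_kH(p_k|p_z)-A_k\log\frac{A_k}{A(z)} .$$
The logarithms cancel, which proves (A.2). Taking $z=w_k$ gives monotonicity, and summing (A.2) then gives (A.3). ∎

*Proof of part 2.* Suppose that $A_k\to A_\infty>0$ along a subsequence. We construct a proper solution.

Since $\tau_k\to\infty$, (A.3) shows that $\ell(w_k)$ increases to $\ell^*=\sup\ell$. The identity $0\le D(q|w_k)=-\ell(w_k)-\log A_k$ shows that $\ell^*<\infty$ and that $D(q|w_k)$ is bounded along the subsequence. As $\int q_1\phi_k=1$, the functions $\log\phi_k$ are bounded in $L^1(q_1)$ there.

By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence all of whose further subsequences have Cesàro means converging almost everywhere to one integrable limit. Apply it to $\log\phi_k$ and $\log\psi_k$, and call the limits $\log\phi$ and $\log\psi$. Put $a=q_1\phi$ and $b=q_2\psi$.

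The inequality between geometric and arithmetic means and Fatou's lemma give $\int a\le1$, $\int b\le1$ and $0<\int_Iab\le A_\infty$. The positive parts of the Cesàro means are uniformly integrable, because the exponentials of these means have integral at most one. Hence
$$\int q_1\log\phi+\int q_2\log\psi\ge\ell^*+\log A_\infty .$$
After normalisation, $(a,b)$ therefore maximises $\ell$. Differentiating along $ae^{t\chi}$ and $be^{t\chi}$ for bounded $\chi$ gives (4.2).

*Proof of part 1.* Let $z=(a,b)$ be proper and put $p=p_z$. Restricting $a$ to $\{q_1>0\}$ and $b$ to $\{q_2>0\}$, and normalising, leaves $p$ unchanged. We assume this has been done.

By (4.2), $q_1\le a/A(z)$, so $z$ is admissible. Also $\ell(z)-\ell(w_k)=H(p|p_k)\ge0$. By Lemma A.1, both $H(p|p_k)$ and $D(w_k|z)$ are finite and nonincreasing. In particular $(u_k)$ and $(v_k)$ are uniformly integrable.

If $\alpha,\beta$ are bounded and $\alpha(x)+\beta(y)$ equals a constant $\kappa$ almost everywhere under $p$, then
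$$\int\alpha u_k+\int\beta v_k=\kappa\qquad\text{for all }k.\tag{A.4}$$
This holds for $k=0$, and the increment at step $k$ is $A_k\int(\alpha+\beta)(p-p_k)=0$.

We claim that $\inf_kA_k>0$. Otherwise $L_k=\log(A(z)/A_k)\to\infty$ along a subsequence. The functions
$$\log(p_k/p)=\log(u_k/a)+\log(v_k/b)+L_k$$
are bounded in $L^1(p)$, and so are the positive parts of the first two terms on the right. Define
$$\alpha_k=\min\{1,(\log(a/u_k))^+/L_k\},\qquad\beta_k=\min\{1,(\log(b/v_k))^+/L_k\}.$$
Then $\alpha_k+\beta_k\to1$ in $L^1(p)$.

Pass to a subsequence along which $\beta_k$ converges weak-star in $L^\infty$. Then $\int\beta_k(y)p(y|x)\,dy$ converges for almost every $x$, so $\alpha_k$ converges in $L^1(q_1)$ to some $\alpha$. It follows that $\beta_k\to\beta$ in $L^1(q_2)$, with $\alpha+\beta=1$ almost everywhere under $p$. Now $\int\alpha_ku_k\le1/(eL_k)\to0$, and $\int(\alpha_k-\alpha)u_k\to0$ by uniform integrability. The same holds for $\beta$. This contradicts (A.4) and proves the claim.

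By (A.3) and Pinsker's inequality, $p_k\to p$ in $L^1$. By uniform integrability, every subsequence of $(w_k)$ has a further subsequence with a weak $L^1$ limit $w=(u,v)$. Along it, $Tv_k\to Tv$ pointwise and $u_kv_k\to uv$ weakly. Hence $A(w)>0$ and $p_w=p$, so $w$ is proper. Since $u_kTv_k/A_k\to q_1$ in $L^1$ and $Tv>0$ on $\{q_1>0\}$, we get $u_k\to u$ in measure, and thus in $L^1$.

Let $w'=(u',v')$ be another such limit. Put $\kappa=A(w')/A(w)$, $\rho=u'/u$ and $\rho'=\kappa v/v'$. Then $\rho(x)=\rho'(y)$ almost everywhere under $p$. Apply (A.4) to $\chi(\rho)$ and $-\chi(\rho')$ for bounded $\chi$. It shows that $\rho$ under $u$ and $\rho'$ under $v$ have a common law $\mu$, and that their laws under $u'$ and $v'$ also agree. The latter statement reads $t\,\mu(dt)=(\kappa/t)\,\mu(dt)$. Thus $\mu$ is a point mass, and $w'=w$.

*Proof of the last assertion.* A proper solution $(u,v)$ satisfies $u\ge\hat Aq_1$, and hence $v\le q_2/T^*q_1$. On both supports $T^*q_1$ is bounded away from zero near $y=0$. So $v$ is bounded there, and $Tv(x)\le C(1-x)$ near $x=1$. Then $u=\hat Aq_1/Tv\ge c/(1-x)$ near $1$, which is not integrable. ∎

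### A.2. Proof of Theorem 5.2

Put $s=1-x$, so that $I=\{y\le s\}$, and regard $q_1$ and $u_k$ as functions of $s$. The map $(s,y)\mapsto(1-y,1-s)$ exchanges the components. Constants depend only on $c_0$ and $M$ until the proof of (5.2).

With $Q_j(t)=\int_0^tq_j$ we have $B=Q_2-Q_1$ and $q_j\le2M$. For $t\le1/2$,
$$c_0t\le B(t)\le Q_2(t)\le2Mt,\qquad Q_1(t)\le Mt(\varepsilon+t).$$
For a density $u$, write $\bar u(t)=\int_t^1u$.

*Step 1: the product-limit solution.* Define
$$V(t)=\exp\int_{1/2}^t\frac{q_2}B,\qquad U(t)=\frac{B(t)}{V(t)}=B(\tfrac12)\exp\Big(-\int_{1/2}^t\frac{q_1}B\Big).$$
Then $V'=q_2/U$, $U'=-q_1/V$ and $V(0+)=U(1-)=0$. Therefore
$$p(s,y)=\frac{q_1(s)q_2(y)}{V(s)U(y)},\qquad y\le s,$$
is a density with marginals $q$. Both $\log U$ and $\log V$ have at most logarithmic singularities. So for admissible $z$,
$$H(p|p_z)=-\int q_1\log V-\int q_2\log U-\ell(z).$$
In particular $\delta_k=H(p|p_k)$ is nonincreasing, and $\delta_0\le C$.

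*Step 2: trimmed solutions.* For $0<\sigma\le1/2$ define the admissible pair $z_\sigma=(a_\sigma,b_\sigma)$ by
$$a_\sigma(s)=\frac{q_1(s)}{Z(\sigma)V(s\vee\sigma)},\qquad b_\sigma(y)\propto\frac{q_2(y)}{U(y\wedge(1-\sigma))}.$$
The normalising constant is $Z=U+Q_1/V=Q_2/V$. It is nonincreasing on $(0,1)$, since $(\log Z)'=-q_2Q_1/(Q_2B)$. Write $p^\sigma=p_{z_\sigma}$ and $\eta=\varepsilon+\sigma$.

Before normalisation, the product of the two components is at most $p$ on $I$. Hence $H(p|p^\sigma)$ is at most
$$\int_0^\sigma q_1(s)\log\frac{V(\sigma)}{V(s)}\,ds=\int_0^\sigma\frac{Q_1q_2}B$$
plus its counterpart at the other corner. This gives the first of the following bounds, and the formula for $(\log Z)'$ gives the second. For $\sigma'\le\sigma$,
$$H(p|p^\sigma)\le C\sigma\eta,\qquad\log\frac{a_\sigma}{a_{\sigma'}}\le\log\frac{Z(\sigma')}{Z(\sigma)}\le C\eta\log\frac\sigma{\sigma'} .\tag{A.5}$$

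Let $L=12/c_0$, which is at least $6$. We claim that if $(1+\tau_k)\sigma\le L$, then
$$D(w_k|z_\sigma)\le C\eta+\frac L{2\sigma}H(p_k|p^\sigma).\tag{A.6}$$
With $u=u_k$ and $a=a_\sigma$, put
$$J(y)=\int_y^1u\log\frac ua-\bar u(y)\log\frac{\bar u(y)}{\bar a(y)} .$$
By the log-sum inequality, $J$ is nonnegative and nonincreasing. Conditioning on $y$ and using (A.1), we obtain
$$H(p_k|p^\sigma)\ge A_k^{-1}\int v_kJ\ge\tfrac13Q_2(\sigma)J(\sigma)\ge\tfrac13c_0\sigma J(\sigma).$$
On $[0,\sigma]$ we have $u/a\le(1+\tau_k)Q_2(\sigma)\le2ML$. Also $\int_0^\sigma u\le ML\eta$, and $1/\bar a(\sigma)=1+Q_1(\sigma)/B(\sigma)\le1+C\eta$. Therefore
$$H(u|a)=J(\sigma)+\int_0^\sigma u\log\frac ua+\bar u(\sigma)\log\frac{\bar u(\sigma)}{\bar a(\sigma)}\le J(\sigma)+C\eta .$$
Adding the bound for the second component proves (A.6).

*Step 3: the iterates track the trimmed solutions.* Put
$$\sigma_k=\frac L{2L+\tau_k},\qquad\eta_k=\varepsilon+\sigma_k,\qquad d_k=D(w_k|z_{\sigma_k}),\qquad t_k=\frac{A_k\sigma_k}L .$$
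Then $(1+\tau_k)\sigma_k\le L$ and $\sigma_k/\sigma_{k+1}=1+t_k$. Combining (A.2), (A.5) and (A.6) gives
$$d_{k+1}+A_k\delta_{k+1}\le(1-2t_k)d_k+Ct_k\eta_k .\tag{A.7}$$
We have $\eta_{k+1}\ge(1-t_k)\eta_k$, $\eta_0\ge1/2$ and $d_0\le C$. Induction now gives the first of the bounds
$$d_k\le C\eta_k,\qquad\delta_k\le C\sigma_k\eta_k .\tag{A.8}$$

For the second, let $k\ge1$ and let $m$ be the last index with $\tau_m\le\tau_k/2$. Then $\tau_m>\tau_k/2-1$, so $\sigma_m\le2\sigma_k$. Summing (A.7) from $m$ to $k-1$ gives $\delta_k\tau_k/2\le C\eta_k$. Finally $\tau_k\ge A_0\ge B(1/2)^2$, so $1/\tau_k\asymp\sigma_k$.

*Step 4: the forecast.* Define the hazard rates $r=q_1/B$ and $r_k=u_k/\bar u_k$, and put $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. We have
$$\log\frac{p(s|y)}{p_k(s|y)}=\log\frac{r(s)}{r_k(s)}+\int_y^s(r_k-r).$$
The set $\{y\le t<s\}$ has $p$-probability $B(t)$. Also $\int Br=1$, and $\int Br_k\le3/A_k$ by (A.1). Taking expectations under $p$ therefore gives
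$$\delta_k\ge\int_0^1B\ \mathrm{kl}(r,r_k).\tag{A.9}$$

From $\mathrm{kl}(a,(1-\chi)b)\ge0$ we get $\mathrm{kl}(a,b)\ge\chi(b-a)-\chi^2a$ for $|\chi|\le1/2$. Apply this in (A.9) with $\chi=\pm c_0\rho/(2B)$ on $[\rho,1/2]$. The result is
$$\Big|\int_\rho^{1/2}(r_k-r)\Big|\le C(1+\delta_k/\rho),\qquad0<\rho\le\tfrac12 .\tag{A.10}$$

Take $\rho_k=1/(4M(1+\tau_k))\asymp\sigma_k$. By (A.1), $\bar u_k(\rho_k)\ge1/2$. So (A.8) and (A.10) give $\bar u_k(1/2)\asymp\exp(-\int_{\rho_k}^{1/2}r)$. Multiplying by the counterpart for $v_k$ yields
$$A_k\,p_k\{y\le\tfrac12<s\}=\bar u_k(\tfrac12)\int_0^{1/2}v_k\asymp1/R(\rho_k).$$
The probability on the left is bounded below, because $\delta_k\le C$ and the same set has $p$-probability at least $c_0/2$. Hence
$$1/A_k\asymp R(\rho_k).\tag{A.11}$$

The function $R$ is nonincreasing and satisfies $R(\omega/2)\le CR(\omega)$. Using the indices $m\le j<k$ for the lower bound, we obtain
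$$k\asymp\sum_{j<k}A_jR(\rho_j)\asymp\tau_kR(\rho_k)\asymp R(\rho_k)/\rho_k .$$
Monotonicity of $R$ now gives $\rho_k\asymp\omega_k$, which proves (5.1).

Under the Lipschitz assumption, the integrand defining $R$ is $\gamma/t+O(1)$. The denominators in $\gamma$ are at least $c_0$ by (A1). Thus $R(\omega)\asymp\omega^{-\gamma}$, and (5.2) follows.

Finally, suppose $q_1(0)>0$. Since $\rho_k\to0$, we have $\bar u_k(1/2)\to0$. By (A.10), $\bar u_k(t)\to0$ for every $t>0$. The recursion for $\phi_k$ shows that it is nonincreasing in $s$. Hence $\phi_k(s)\int_t^sq_1\le\bar u_k(t)$ for $t<s$, and a small fixed $t$ gives $u_k(s)\to0$. ∎

### A.3. Proof of Theorem 5.3

We keep the notation of A.2. Constants may now also depend on $f_1$, $f_2$ and $K$.

*Properties of the smoother.* Write $\tilde g_1(x)=n^{-1}\sum_iW(x,X_i)$. The weights vanish for $|x-v|>h$ and reproduce linear functions. They satisfy $|W|\le C/h$ and are Lipschitz in $x$ with constant $C/h^2$. Taylor expansion gives
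$$E\tilde g_j(1)=h^2\{\kappa g_j''(1)+o(1)\},\qquad\kappa=\frac{\mu_2^2-\mu_1\mu_3}{2(\mu_0\mu_2-\mu_1^2)},\qquad\mu_l=\int_0^1t^lK(t)\,dt .$$
Here $\kappa<0$ by the Cauchy–Schwarz inequality. If $nh^2\to\infty$, we also have the following.

(a) $\|\hat g_j-g_j\|_\infty\to0$ and $\int\tilde g_j^+\to1$ in probability. This is the standard uniform consistency of $\tilde g_j$. Thus (A1) holds with a fixed $c_0$, with probability tending to one.

(b) $\sqrt n\,(\tilde g_j(1)-E\tilde g_j(1))$ has a non-degenerate normal limit. Indeed $g_j$ vanishes linearly at $1$, so the variance has a positive limit. Lindeberg's condition holds because $|W|=o(\sqrt n)$.

(c) With probability tending to one, $\tilde g_j(x)\le|\tilde g_j(1)|+C(1-x)$ for all $x$. By Chernoff's inequality and a union bound, with that probability each interval $[1-lh,1-(l-1)h]$, $l\ge1$, contains at most $Clnh^2$ observations. Then use the Lipschitz bound on $W$ for $1-x\le h$, and $|W|\le C/h$ elsewhere.

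(d) Put $\lambda=-g_1'(1)=f_1(1)g_2(0)>0$. For $s\le h$,
$$E\{\tilde g_1(1-s)-\tilde g_1(1)-\lambda s\}^2\le Cs^2\{h^2+(nh^2)^{-1}\}.$$
This follows from the Lipschitz bound on $W$, together with $g_1(v)=\lambda(1-v)+O(h^2)$ on $[1-2h,1]$ and $P(X_1\ge1-2h)\le Ch^2$.

*Proof of part 1.* Put $\varepsilon=n^{-1/2}+\max_j|E\tilde g_j(1)|$. It suffices to derive a contradiction from $E\inf_k\mathrm{ISE}_k=o(\varepsilon)$ along a subsequence. We may assume that $nh^2$ is either bounded or tends to infinity.

If $nh^2$ is bounded, then $\varepsilon\asymp n^{-1/2}$. With probability bounded away from zero, no $X_i$ exceeds $1-h-n^{-1/2}$. Then $\hat g_1$ and all iterates $\hat f_1^{[k]}$ vanish on $[1-n^{-1/2},1]$. So $\inf_k\mathrm{ISE}_k\ge cn^{-1/2}$, a contradiction.

Now let $nh^2\to\infty$, so that $\varepsilon=o(h)$. By (b), both ratios $\tilde g_j(1)/\varepsilon$ are tight, and one of them, say the first, does not tend to zero in probability. Using (a), (c) and (d), we can pass to a further subsequence and select for each $n$ one sample and one index $k$ with these properties:

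- (A1) and (A2) hold with this $\varepsilon$ and with fixed $c_0$ and $M$;
- $\|\hat g_j-g_j\|_\infty\to0$ and $\mathrm{ISE}_k=o(\varepsilon)$;
- for some $\zeta\ne0$ and almost every $t>0$,
$$q_1(\varepsilon t)/\varepsilon\to(\zeta+\lambda t)^+,\qquad u_k(\varepsilon t)\to f_1(1).$$

The last limit comes from $\mathrm{ISE}_k=o(\varepsilon)$ by a change of variable.

For $t\le1$, (A.1) gives $u_k(\varepsilon t)\le2M(1+\tau_k)\varepsilon$. Hence $(1+\tau_k)\varepsilon$ is bounded away from zero, that is, $\sigma_k=O(\varepsilon)$. By (A.8),
$$\delta_k=O(\varepsilon^2).\tag{A.12}$$

On the other hand, $B(\varepsilon t)/\varepsilon\to g_2(0)t$ and $\bar u_k(\varepsilon t)\to1$. By (A.9) and Fatou's lemma,
$$\liminf\frac{\delta_k}{\varepsilon^2}\ge\int_0^\infty g_2(0)\,t\ \mathrm{kl}\Big(\Big(f_1(1)+\frac\zeta{g_2(0)t}\Big)^+,\ f_1(1)\Big)dt .$$
The integrand is asymptotic to $\zeta^2/(2\lambda t)$ as $t\to\infty$, so the integral is infinite. This contradicts (A.12). ∎

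Part 2 rests on a deterministic bound.

**Lemma A.2.** *Let $k\ge1$. Assume (A1), (A3), and (A2) with $\varepsilon=1/k$. Then*
$$\mathrm{ISE}_k\le C(1/k+\Delta_k),\qquad\Delta_k=\sum_j\int_0^1\frac{(\hat g_j-g_j)^2(x)}{(1/k+1-x)^2}\,dx,$$
*where $C$ depends only on $c_0$, $M$, $f_1$ and $f_2$.*

*Proof.* We have $\log R(\omega)\le C+Ck^{-1}\log(1/\omega)$, and $\rho_j\ge c/k$ for $j\le k$. By (A.11), $A_j\ge c$ for $j\le k$. Hence $\sigma:=\sigma_k\asymp1/k$, and $d_k\le C/k$ by (A.8).

The density $u_k$ is bounded by a constant, by (A.1). So is $a_\sigma$, because monotonicity of $Z$ gives $a_\sigma(s)\le q_1(s)/Q_2(s\vee\sigma)$. Therefore
$$\|u_k-a_\sigma\|_2^2\le C\int(\sqrt{u_k}-\sqrt{a_\sigma})^2\le Cd_k\le C/k .$$

Let a superscript $0$ denote quantities built from the true marginals. Then $q_1^0/V^0$ is a fixed positive multiple of $f_1(1-s)$. Hardy's inequality gives $\|(B-B^0)(t)/t\|_2\le C\sqrt{\Delta_k}$. On $[\sigma,1/2]$ both $r$ and $r^0$ are bounded, and
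$$r-r^0=\frac{q_1-q_1^0}B+r^0\,\frac{B^0-B}B .$$
So $r-r^0$ has $L^2$ norm at most $C\sqrt{\Delta_k}$ on that interval. It follows that $U\asymp1$ and $|U-U^0|\le C\sqrt{\Delta_k}$ there. Symmetrically, $V\asymp1$ and $|V-V^0|\le C\sqrt{\Delta_k}$ on $[1/2,1-\sigma]$. Using $q_1/V=rU$ on the first interval, we get
$$\int_\sigma^{1-\sigma}(q_1/V-q_1^0/V^0)^2\le C\Delta_k .$$

Also $Z(\sigma)=U(\sigma)Q_2(\sigma)/B(\sigma)\asymp1$. The two end intervals thus contribute $O(\sigma)$ to $\|Z(\sigma)a_\sigma-q_1^0/V^0\|_2^2$. Normalising both functions gives $\|a_\sigma-f_1(1-\cdot)\|_2^2\le C(\sigma+\Delta_k)$. ∎

*Proof of part 2.* Here $\tilde g_j(1)=O_p(1/k)$. By (a) and (c), the conditions of Lemma A.2 hold with probability arbitrarily close to one, if $M$ and $n$ are large.

The mean squared error of $\tilde g_j(x)$ is at most $C\{h^4+(1-x+h)/(nh)\}$. The version of $\Delta_k$ formed with $\tilde g_j$ therefore has expectation at most
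$$C\{kh^4+k/n+\log(1+k)/(nh)\}=O(n^{-1/2}).$$
Taking positive parts reduces the error. Normalisation preserves its order, since $|\int\tilde g_j^+-1|\le\|\tilde g_j-g_j\|_2$ and $g_j(x)/(1-x)$ is bounded. Lemma A.2 completes the proof. ∎

### A.4. Proof of Theorem 5.4

Put $m_j(x)=g_j(x)/(1-x)$ and $\tilde m_j(x)=\tilde g_j(x)/(1-x)$. The functions $m_j$ are positive and $C^2$. For example,
$$m_1(x)=A^{-1}f_1(x)\int_0^1f_2((1-x)t)\,dt .$$

For $h\le1/4$, the smallest eigenvalue of the matrix in (4.3) is at least $c(1-x+h)$. To see this, restrict its integral to $[x-h,x]$ if $x\ge h$, and to $[x,x+h]$ otherwise. The weights of $\tilde m_j(x)$ are thus bounded by $C/\{h(1-x+h)\}$. They reproduce linear functions under the measure $(1-v)\,dv$. Consequently, uniformly in $x$,
$$|E\tilde m_j(x)-m_j(x)|\le Ch^2,\qquad\operatorname{var}\tilde m_j(x)\le\frac C{nh(1-x+h)} .$$

The weights are Lipschitz in $x$ with a constant polynomial in $1/h$, and $nh^2/\log n\to\infty$. Bernstein's inequality on a grid of polynomial size therefore gives $\|\tilde m_j-m_j\|_\infty\to0$ in probability. With probability tending to one, (A1) and (A2) then hold with $\varepsilon=0$ and fixed $c_0$ and $M$. We work on this event.

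The function $R$ is bounded, so $\inf_kA_k>0$ by (5.1). Theorem 5.1 gives convergence to a proper solution. For every $k$,
$$\Delta_k\le C\Delta^*,\qquad\Delta^*:=\sum_j\|\tilde m_j-m_j\|_2^2=O_p\Big(h^4+\frac{\log(1/h)}{nh}\Big),$$
and Lemma A.2 gives the upper bound.

For the lower bound, (A.1) gives $\hat f_1^{[k]}(x)\le(1+k)M(1-x)$. This is at most $\frac12\min f_1$ on an interval of length $c/k$. ∎
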